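# A Product Formula for the Supremum of Convex Functions

Claude

*Autonomous unpublished manuscript*

Let $f$ be the supremum of an arbitrary family of proper lower semicontinuous convex functions on a Hilbert space, and assume only that $f$ is finite somewhere. We prove that the gradient flow of $f$, starting in the closure of its domain, is a limit of products of proximal maps of the individual functions. Each factor is chosen by almost maximizing the Moreau envelope. The theorem holds in every complete metric space, provided that the given functions have proximal maps satisfying the usual three-point inequality. The existence of the flow is then part of the conclusion. In Hilbert spaces, the same selection rule represents every subgradient of $f$ as a norm limit of arithmetic means of exact subgradients of the data. If, moreover, $f$ is bounded above on a ball, the data have a common lower bound, and $f$ is subdifferentiable at the initial point, the error of the product formula with step $\lambda$ and exact selection is $O(\lambda^{1/4})$. This exponent is optimal.

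*Keywords:* Supremum function, subdifferential set, product formula, gradient flow, Moreau envelope

*Mathematics Subject Classification:* 49J52, 47H20, 52A41, 90C34

## 1. Introduction

How to recover the first-order behavior of $f:=\sup_{t\in T}f_t$ from that of the functions $f_t$ is a classical question of convex analysis ([6], [22], [23]). For proper lower semicontinuous (lsc) convex functions on $\mathbb R^p$, Hantoute and López [13, Proposition 4.1] answered it at every $z\in\operatorname{dom}f$, with no qualification condition and no assumption on $T$:

$$
\partial f(z)=\bigcap_{\varepsilon>0}\operatorname{cl}\Big(\operatorname{co}\big\{\cup_{t\in T_\varepsilon(z)}\partial_\varepsilon f_t(z)\big\}+\mathrm N_{\operatorname{dom}f}(z)\Big), \tag{1}
$$

where $T_\varepsilon(z):=\{t\in T: f_t(z)\ge f(z)-\varepsilon\}$. Later work gave infinite-dimensional versions, sequential versions, and versions in which weights replace the normal cone ([7], [9], [14], [16], [20]). These formulae say where the subgradients of $f$ lie. They do not say which indices to select, or how to combine them, in order to solve an inclusion governed by $\partial f$.

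For finite sums there is such a constructive answer. Kato and Masuda [15] proved that alternating the proximal maps of the summands produces the gradient flow of the sum, even when the sum rule for subdifferentials fails. Their theorem was extended to Hadamard spaces in [21] and [2], and to CAT(1) spaces in [19]. Clément and Maas [8] treated two functions on a complete metric space under additional compatibility conditions.

We prove a product formula for arbitrary suprema. The scheme is

$$
x_{k+1}=\operatorname{prox}_{\lambda f_{t_k}}(x_k),\qquad t_k\ \text{almost maximizes}\ \ t\mapsto \inf_w\Big\{f_t(w)+\frac{d^2(x_k,w)}{2\lambda}\Big\}. \tag{2}
$$

It involves neither $\operatorname{dom}f$ nor combinations of the functions $f_t$. For indicator functions it is the method of remotest projections [11]. For equi-Lipschitz data on a Hilbert space it is essentially the subgradient method, whose relation to the flow is well known. In general, however, the iterates leave $\operatorname{dom}f$, the subgradients used are unbounded, and the map $x_k\mapsto x_{k+1}$ is discontinuous. Arguments based on products of nonexpansive maps therefore do not apply. We know of no earlier product formula for suprema in this generality.

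The paper is organized as follows. Section 2 constructs, in an ultrapower of the space, a finite chain of points against which every sequence (2) can be compared. Section 3 contains the main result, Proposition 3.1: for functions satisfying (3) below on a complete metric space, the scheme converges to the gradient flow of $f$ from every point of $\operatorname{cl}(\operatorname{dom}f)$. Corollary 3.2 expresses the slope of $f$ in terms of the data. The remaining sections concern Hilbert spaces. Proposition 4.1 produces every subgradient of $f$ by one explicit iteration on exact subgradients of the $f_t$. Section 5 finds the optimal order of convergence under the boundedness assumptions stated in the abstract. Section 6 compares our results with (1), and includes a pair of functions on $L^2(0,1)$ for which (1) fails while (2) converges.

Several tools are borrowed. Ultralimits were applied to product formulae by Stojković [21]. Muratori and Savaré [17] used Ekeland's principle to approximate a gradient flow whose existence is assumed, and the sequel [18] studies variational convergence of such flows. The interpolation of squared distances in Section 3 comes from [1, Chapter 4].

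Throughout, $(X,d)$ is a complete metric space. The *Moreau envelope* of $h:X\to\mathbb R\cup\{+\infty\}$ is

$$
e_\lambda h(x):=\inf_{w\in X}\Big\{h(w)+\frac1{2\lambda}d^2(x,w)\Big\},\qquad\lambda>0.
$$

We write $h\in\mathcal E(X)$ if $h$ is proper and lsc and, for every $x\in X$ and $\lambda>0$, this infimum is attained at a point $J_\lambda^hx$ satisfying the *three-point inequality*

$$
d^2(J^h_\lambda x,w)-d^2(x,w)\le2\lambda\big(h(w)-e_\lambda h(x)\big)\quad\text{for all }w\in X. \tag{3}
$$

The minimizer is then unique. Every proper lsc convex function on a Hilbert or Hadamard space belongs to $\mathcal E(X)$. So does every proper lsc functional on the Wasserstein space $\mathcal P_2(\mathbb R^p)$ which is convex along generalized geodesics with arbitrary base point and is bounded below by an affine function of the distance to a point (see the proof of [1, Theorem 4.1.2]). Convex functions on general Banach spaces need not satisfy (3).

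Our **standing assumption** is that $\{f_t:t\in T\}\subset\mathcal E(X)$ is a non-empty family whose supremum $f$ is finite at some point $o$. We do not assume that $f\in\mathcal E(X)$. We set $J_\lambda^t:=J_\lambda^{f_t}$ and, for $\lambda\in\,]0,1]$ and $\varepsilon\ge0$,

$$
g_\lambda:=\sup_{t\in T}e_\lambda f_t,\qquad T_{\lambda,\varepsilon}(x):=\{t\in T: e_\lambda f_t(x)\ge g_\lambda(x)-\varepsilon\}.
$$

We shall often use the following consequence of the triangle inequality:

$$
d^2(p,w)\ge d^2(q,w)-2d(p,q)\,d(q,w). \tag{4}
$$

We also use Ekeland's principle [10]: if $\Psi$ is lsc and bounded below on a complete metric space, $\Psi(p)<+\infty$ and $\delta>0$, then some $p'$ satisfies $\Psi(p')\le\Psi(p)$ and $\Psi\ge\Psi(p')-\delta d(p',\cdot)$.

**Lemma 1.1.** *The following statements hold.*

*(i) The functions $g_\lambda$ are finite and increase pointwise to $f$ as $\lambda\downarrow0$. There are $c_0,c_1\ge0$ such that $g_\lambda\ge-c_0-c_1d(o,\cdot)$ for all $\lambda\in\,]0,1]$.*

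*(ii) For fixed $\lambda$, the points $J_\lambda^tx$ with $x$ in a bounded set and $t\in T_{\lambda,1}(x)$ form a bounded set. Moreover, $g_\lambda$ is Lipschitz on bounded sets.*

*(iii) For $t\in T$, $x,v\in X$, $\lambda,\mu\in\,]0,1]$ and $x^+:=J_\lambda^tx$,*

$$
d^2(x^+,v)-d^2(x,v)\le2\lambda\big(g_\mu(v)-e_\lambda f_t(x)\big)+\frac\mu\lambda\big(d(x^+,v)+d(x,v)\big)^2.
$$

*Proof.* (i) We have $g_\lambda\le f(o)+d^2(o,\cdot)/(2\lambda)$. By (3) and (4),

$$
f_t\ge e_1f_t(o)-b_t\,d(o,\cdot),\qquad b_t:=d(o,J_1^to).
$$

This bound and lower semicontinuity give $e_\lambda f_t\uparrow f_t$, and hence $g_\lambda\uparrow f$. The bound also gives $e_\lambda f_t\ge e_1f_t(o)-b_td(o,\cdot)-\lambda b_t^2/2$, so any fixed index provides $c_0$ and $c_1$.

(ii) The first assertion follows from (i) and from (3) with $w=o$. Let $x^+:=J^t_\lambda x$ and $r:=d(x,x')$. By (4), for every $w$,

$$
d^2(x^+,w)-d^2(x,w)+d^2(x',w)\ge d^2(x^+,w)-2r\big(d(x,x^+)+d(x^+,w)\big)\ge-r^2-2r\,d(x,x^+).
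$$

Thus (3) implies

$$
e_\lambda f_t(x')\ge e_\lambda f_t(x)-\frac r{2\lambda}\big(r+2d(x,x^+)\big).
$$

Taking the supremum over $t\in T_{\lambda,1}(x)$ gives the Lipschitz property.

(iii) Put $D:=d(x^+,v)+d(x,v)$. For $w\in X$ and $r:=d(v,w)$ we have $d^2(x^+,w)\ge(d(x^+,v)-r)^2$ and $d^2(x,w)\le(d(x,v)+r)^2$. Hence, by (3),

$$
2\lambda\Big(f_t(w)+\frac{r^2}{2\mu}-e_\lambda f_t(x)\Big)\ge d^2(x^+,v)-d^2(x,v)-2rD+\frac\lambda\mu r^2.
$$

The last two terms add up to at least $-\mu D^2/\lambda$. Take the infimum over $w$ and use $e_\mu f_t\le g_\mu$. □

## 2. Descent chains for the relaxed supremum

A bound on $g_\lambda(x)$ provides, for each $t$, a point near $x$ at which $f_t$ is bounded. These points depend on $t$, and there may be no common one. To deal with this, we enlarge the space.

Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. Let $\widehat X$ be the set of bounded sequences in $X$, with distance $d(x,w):=\lim_{\mathcal U}d(x_n,w_n)$, after identifying sequences at distance zero. This space is complete [5, Lemma I.5.53], and it contains $X$ as the set of constant sequences. By Lemma 1.1(ii), the formula $g_\lambda(x):=\lim_{\mathcal U}g_\lambda(x_n)$ extends $g_\lambda$ continuously to $\widehat X$. We define the *relaxed supremum*

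$$
F:=\sup_{0<\lambda\le1}g_\lambda:\widehat X\to\mathbb R\cup\{+\infty\}.
$$

It is lsc, it agrees with $f$ on $X$, and $F\ge-c_0-c_1d(o,\cdot)$.

**Lemma 2.1.** *(i) If $x\in X$, $t\in T_{\lambda,\varepsilon}(x)$ and $x^+=J^t_\lambda x$, then*

$$
d^2(x^+,w)-d^2(x,w)\le2\lambda\big(F(w)-g_\lambda(x)+\varepsilon\big)\quad\text{for all }w\in\widehat X. \tag{5}
$$

*For every $x\in\widehat X$ and $\lambda\in\,]0,1]$, there is $x^+\in\widehat X$ satisfying (5) with $\varepsilon=0$.*

*(ii) Let $p,p'\in\widehat X$, and let $\psi(w):=\varphi(d(p,w),d(p',w))$, where $\varphi:\mathbb R^2\to\mathbb R$ is continuous. If $F\ge\psi$ on a closed ball $B$ of $\widehat X$, then for every $\beta>0$ there is $\mu\in\,]0,1]$ such that $g_\mu\ge\psi-\beta$ on $B$.*

*Proof.* (i) Apply Lemma 1.1(iii) with $v=w_n$, take the limit along $\mathcal U$, and let $\mu\downarrow0$. For $x=(x_n)\in\widehat X$, choose $t_n\in T_{\lambda,1/n}(x_n)$. The sequence $x^+:=(J_\lambda^{t_n}x_n)$ is bounded by Lemma 1.1(ii), and the same argument applies.

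(ii) Let $B$ have center $c$ and radius $\rho$. If the assertion fails, there are $w^i\in B$ with $g_{1/i}(w^i)<\psi(w^i)-\beta$, for $i=1,2,\dots$. Fix representatives, and let $A_i\in\mathcal U$ be the set of $n\ge i$ such that

$$
d(c_n,w_n^i)<\rho+1/i,\qquad g_{1/i}(w^i_n)<\varphi\big(d(p_n,w_n^i),d(p'_n,w_n^i)\big)-\beta.
$$

Put $w_n:=w_n^{i(n)}$, where $i(n)$ is the largest $i$ with $n\in A_i$, and put $w_n:=c_n$ if there is no such $i$. For $n\in A_i$ we have $i(n)\ge i$, so both inequalities hold with $w_n$ in place of $w_n^i$. Therefore $w:=(w_n)$ belongs to $B$, and $g_{1/i}(w)\le\psi(w)-\beta$ for every $i$. This gives $F(w)<\psi(w)$, a contradiction. □

We call a pair $(p,\sigma)\in\widehat X\times\mathbb R_+$ *admissible* if $F(p)<+\infty$ and

$$
F(w)\ge F(p)-\sigma d(p,w)\quad\text{for all }w\in\widehat X. \tag{6}
$$

The next lemma provides a substitute for an explicit subgradient step from $p$.

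**Lemma 2.2.** *Let $F(p)<+\infty$ and $\sigma\ge0$, and suppose that the inequality in (6) holds whenever $d(p,w)\le\rho$, for some $\rho>0$. Then $(p,\sigma)$ is admissible. Moreover, for all $\tau,\gamma>0$ there is $q\in\widehat X$ such that*

$$
d^2(q,w)\le d^2(p,w)+2\tau\big(F(w)-F(p)\big)+(\sigma\tau+\gamma)^2\quad\text{for all }w\in\widehat X. \tag{7}
$$

*Proof.* It is enough to consider $w\in\operatorname{dom}F$.

*Step 1.* Assume that $\sigma\tau+\gamma\le\rho$, and put $\beta:=\gamma^2/(2\tau)$. By Lemma 2.1(ii), for some $\lambda=\tau/m$ with $m\in\mathbb N$,

$$
g_\lambda(w)\ge F(p)-\sigma d(p,w)-\beta\quad\text{whenever }d(p,w)\le\rho.
$$

Using Lemma 2.1(i), define $q_0:=p$ and $q_{k+1}:=q_k^+$. We claim that, for $0\le l\le m$,

$$
d^2(q_l,w)\le d^2(p,w)+2l\lambda\big(F(w)-F(p)\big)+(\sigma l\lambda+\gamma)^2.
$$

This is clear for $l=0$. If it holds for all $k<l$, the choice $w=p$ gives $d(q_k,p)\le\sigma k\lambda+\gamma\le\rho$. Summing (5), we obtain the claim for $l$, because

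$$
2\lambda\sum_{k<l}\big(\sigma(\sigma k\lambda+\gamma)+\beta\big)\le(\sigma l\lambda+\gamma)^2.
$$

Thus $q:=q_m$ satisfies (7).

*Step 2.* For this $q$ we have $d(q,p)\le\sigma\tau+\gamma$. From (4) and (7),

$$
2\tau\big(F(w)-F(p)\big)\ge-2(\sigma\tau+\gamma)d(p,w)-(\sigma\tau+\gamma)^2.
$$

Let $\gamma\downarrow0$, divide by $2\tau$, and let $\tau\downarrow0$. This proves (6). Step 1 now applies with every $\rho$, and gives (7) in general. □

**Proposition 2.3.** *Given $z\in\operatorname{dom}f$ and $S,R,\eta>0$, there are times $0=s_0<\dots<s_m$, with $s_m\ge S$, and points $p_0,\dots,p_m\in\operatorname{dom}F$ such that $d(p_0,z)\le\eta$, $F(p_{j+1})\le F(p_j)$, and*

$$
\frac{d^2(p_{j+1},w)-d^2(p_j,w)}{s_{j+1}-s_j}\le2\big(F(w)-F(p_j)\big)+\eta \tag{8}
$$

*for all $j<m$ and all $w\in\widehat X$ with $d(o,w)\le R$.*

**Remark (before the proof).** The points $p_j$ are obtained by minimization, and do not depend on the step $\lambda$. The time steps are determined afterwards, as distance divided by slope. Lemma 2.2 then shows that each link is close to an explicit subgradient step.

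*Proof.* We proceed in four steps.

*Step 1.* For $K>c_1$, the function $\Psi:=F+Kd(z,\cdot)$ satisfies

$$
\Psi\ge-c_0-c_1d(o,z)+(K-c_1)d(z,\cdot).
$$

Ekeland's principle gives $p_0$ with $\Psi(p_0)\le f(z)$ and $\Psi\ge\Psi(p_0)-d(p_0,\cdot)$. Fix $K$ so large that the first inequality forces $d(p_0,z)\le\eta$. By the second, $(p_0,\sigma_0)$ is admissible, with $\sigma_0:=K+1$.

*Step 2.* Let $\delta>0$, and let $(p,\sigma)$ be admissible with $\sigma\ge2\delta$. Consider now

$$
\Psi:=F+(\sigma-2\delta)d(p,\cdot)+\tfrac12d^2(p,\cdot)\ \ge\ F(p)-2\delta d(p,\cdot)+\tfrac12d^2(p,\cdot).
$$

Ekeland's principle gives $p'$ with $\Psi(p')\le F(p)$ and $\Psi\ge\Psi(p')-\delta d(p',\cdot)$. Put $r:=d(p,p')$. The first inequality implies

$$
r\le4\delta,\qquad F(p')\le F(p)-(\sigma-2\delta)r. \tag{9}
$$

The second, together with $d(p,w)\le r+d(p',w)$, implies

$$
F(w)\ge F(p')-\big(\sigma-\delta+r+\tfrac12d(p',w)\big)d(p',w).
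$$

Apply Lemma 2.2 on balls around $p'$ whose radii tend to zero. It follows that $(p',\sigma')$ is admissible, where

$$
\sigma':=\sigma-\delta+r.
$$

*Step 3.* Put $\tau:=r/\sigma$, so that $\tau\le2$, and suppose that $r>0$. Take $q$ as in (7). With $w=p'$, the second inequality in (9) gives

$$
d^2(q,p')\le r^2-2\tau(\sigma-2\delta)r+(r+\gamma)^2=4\delta\sigma\tau^2+2r\gamma+\gamma^2.
$$

By (4), $d^2(p',w)\le d^2(q,w)+2d(q,p')d(p',w)$. Insert (7), let $\gamma\downarrow0$, and use $r^2/\tau=\sigma r\le4\delta\sigma$. We obtain, for all $w\in\widehat X$,

$$
\frac{d^2(p',w)-d^2(p,w)}\tau\le2\big(F(w)-F(p)\big)+4\delta\sigma+4\sqrt{\delta\sigma}\,d(p',w). \tag{10}
$$

*Step 4.* Starting from $(p_0,\sigma_0)$ and $s_0=0$, repeat Step 2, with $\tau_j:=r_j/\sigma_j$ and $s_{j+1}:=s_j+\tau_j$, as long as $s_j<S$ and $\sigma_j\ge2\delta$. Then $s_j\le S+2$ and $\sigma_{j+1}\le\sigma_j(1+\tau_j)$. Consequently,

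$$
\sigma_j\le\bar\sigma:=\sigma_0e^{S+2},\qquad\sum_jr_j\le\bar\sigma(S+2).
$$

Since $0\le\sigma_j=\sigma_0-j\delta+\sum_{i<j}r_i$, the construction stops after finitely many steps. All its points lie in a ball which does not depend on $\delta$.

If it stops at an index $j$ with $s_j<S$, then $\sigma_j<2\delta$. In that case append $p_{j+1}:=p_j$ and $s_{j+1}:=S$. For this last link the left-hand side of (8) vanishes, while (6) gives

$$
0\le2\big(F(w)-F(p_j)\big)+4\delta\,d(p_j,w).
$$

Finally, delete the links of zero duration, whose endpoints coincide. For $\delta$ small enough, the error terms in the last inequality and in (10) are at most $\eta$ whenever $d(o,w)\le R$. □

## 3. Gradient flow of the supremum function

A *$(\lambda,\varepsilon)$-sequence* is a sequence $(x_k)_{k\ge0}\subset X$ such that

$$
x_{k+1}=J_\lambda^{t_k}x_k,\qquad t_k\in T_{\lambda,\varepsilon}(x_k).
$$

For $\varepsilon>0$, such sequences exist from every initial point.

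A *gradient curve* of $f$ is a continuous curve $y:[0,+\infty[\,\to X$ such that $f\circ y$ is locally integrable and

$$
d^2(y(s),w)-d^2(y(r),w)\le2\int_r^s\big(f(w)-f(y(\xi))\big)\,d\xi \tag{11}
$$

for all $w\in\operatorname{dom}f$ and $0\le r\le s$. This is the evolution variational inequality. The distance between two gradient curves is nonincreasing, so a gradient curve is determined by its initial point [17, Theorems 3.3 and 3.5]. For convex $f$ on a Hilbert space, the gradient curves are the solutions of $-y'\in\partial f(y)$ in the sense of [4].

**Proposition 3.1.** *Let $X$ be a complete metric space, and let $\{f_t:t\in T\}\subset\mathcal E(X)$ be a non-empty family whose supremum $f$ is finite somewhere. Then every $\bar x\in\operatorname{cl}(\operatorname{dom}f)$ is the initial point of a gradient curve $y$ of $f$. For every $S>0$,*

$$
\sup_{0\le s\le S}d\big(x_{\lfloor s/\lambda\rfloor},y(s)\big)\longrightarrow0\qquad\text{as }\lambda\to0,\ \varepsilon\to0,\ x_0\to\bar x, \tag{12}
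$$

*uniformly over all $(\lambda,\varepsilon)$-sequences $(x_k)$.*

*Proof.* Fix $S>0$. We consider only sequences with $\lambda,\varepsilon\le1$ and $d(x_0,\bar x)\le1$.

*Step 1.* By (5) with $w=o$ and Lemma 1.1(i), there is a constant $C$ such that

$$
d^2(x_{k+1},o)\le(1+\lambda)d^2(x_k,o)+C\lambda.
$$

Hence there is $R$, independent of the sequence, such that $d(x_k,o)\le R$ whenever $k\lambda\le S$.

*Step 2.* Let $\eta\in\,]0,1]$, and choose $z\in\operatorname{dom}f$ with $d(z,\bar x)\le\eta$. Take the chain given by Proposition 2.3 for $z,S,R$ and $\eta^2$. Let $W(\cdot,w)$ and $\Phi$ be the piecewise affine functions on $[0,s_m]$ with nodal values

$$
W(s_j,w)=d^2(p_j,w),\qquad\Phi(s_j)=F(p_j).
$$

The function $\Phi$ is nonincreasing. For $d(o,w)\le R$, the functions $W(\cdot,w)$ have a common Lipschitz constant $\Lambda$.

Apply Lemma 2.1(ii) to each of the finitely many inequalities (8). We find $\mu>0$ such that, for $\lambda\le\mu$, $d(o,w)\le R$ and almost every $s$,

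$$
\partial_sW(s,w)\le2\big(g_\lambda(w)-\Phi(s)+\eta^2\big).
$$

Let $(k+1)\lambda\le S$, and write $s':=(k+1)\lambda$. Integration with $w=x_k$ gives

$$
W(s',x_k)-W(k\lambda,x_k)\le2\lambda\big(g_\lambda(x_k)-\Phi(s')+\eta^2\big).
$$

On the other hand, a convex combination of the inequalities (5) at two consecutive points of the chain gives

$$
W(s',x_{k+1})-W(s',x_k)\le2\lambda\big(\Phi(s')-g_\lambda(x_k)+\varepsilon\big).
$$

When we add these two estimates, the terms $g_\lambda(x_k)$ and $\Phi(s')$ cancel. Summation yields

$$
W(k\lambda,x_k)\le d^2(x_0,p_0)+2S(\eta^2+\varepsilon)\qquad(k\lambda\le S).
$$

Therefore, if $d(x_0,\bar x)\le\eta$, $\varepsilon\le\eta^2$, $\lambda\le\mu$ and $\Lambda\lambda\le\eta^2$, then

$$
W\big(s,x_{\lfloor s/\lambda\rfloor}\big)\le(10+4S)\eta^2\quad\text{for all }s\in[0,S]. \tag{13}
$$

*Step 3.* For $w,w'\in X$, we have $d^2(w,w')\le2d^2(p_j,w)+2d^2(p_j,w')$ for every $j$. Thus

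$$
d^2(w,w')\le2W(s,w)+2W(s,w').
$$

By (13), any two of the curves $s\mapsto x_{\lfloor s/\lambda\rfloor}$ with sufficiently small parameters are uniformly close on $[0,S]$. These curves take their values in $X$, which is complete. Hence they converge as in (12) to a curve $y$ in $X$, with $y(0)=\bar x$.

The limit also satisfies the bound (13), so that

$$
d^2(y(s),y(s'))\le4(10+4S)\eta^2+2\Lambda|s-s'|\qquad(s,s'\in[0,S]).
$$

Since $\eta$ is arbitrary, $y$ is continuous.

*Step 4.* Fix $\mu\in\,]0,1]$ and $w\in\operatorname{dom}F$. Sum (5) from $k=\lfloor r/\lambda\rfloor$ to $\lfloor s/\lambda\rfloor-1$, using $g_\lambda\ge g_\mu$ for $\lambda\le\mu$. Since $g_\mu$ is Lipschitz on bounded sets, we may pass to the limit by (12). Then let $\mu\downarrow0$ and apply monotone convergence. The result is

$$
d^2(y(s),w)-d^2(y(r),w)\le2\int_r^s\big(F(w)-f(y(\xi))\big)\,d\xi. \tag{14}
$$

The function $f\circ y$ is locally bounded below, so the choice $w=o$ shows that it is locally integrable. For $w\in\operatorname{dom}f$, (14) is (11). □

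The *slope* of $f$ at $z\in\operatorname{dom}f$ is

$$
|\partial f|(z):=\limsup_{x\to z}\frac{(f(z)-f(x))^+}{d(z,x)},
$$

and is zero if $z$ is isolated. For convex $f$ on a Hilbert space it equals $\operatorname{dist}(0,\partial f(z))$. The next corollary computes it from the separate envelopes, without any compactness.

**Corollary 3.2.** *Under the assumptions of Proposition 3.1, let $z\in\operatorname{dom}f$ and $\sigma\ge0$. Then $|\partial f|(z)\le\sigma$ if and only if, for every $R>0$,*

$$
\lim_{\lambda\downarrow0}\ \inf_{d(z,x)\le R}\Big\{\sup_{t\in T}e_\lambda f_t(x)+\sigma d(z,x)\Big\}=f(z).
$$

*Proof.* The condition is sufficient because $g_\lambda\le f$. Conversely, let $\sigma'>\sigma\ge|\partial f|(z)$, and let $y$ be the gradient curve starting at $z$. For small $s$ we have $f(y(s))\ge f(z)-\sigma'd(y(s),z)$. Thus (11) gives

$$
d^2(y(s),z)\le2\sigma'\int_0^sd(y(\xi),z)\,d\xi,
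$$

and hence $d(y(s),z)\le\sigma's$. By (4) and (14), for $w\in\operatorname{dom}F$,

$$
-2\sigma's\,d(z,w)\le2s\big(F(w)-f(z)\big)+\sigma'^2s^2.
$$

Divide by $2s$, and let $s\downarrow0$ and $\sigma'\downarrow\sigma$. We get $F\ge f(z)-\sigma d(z,\cdot)$ on $\widehat X$. Lemma 2.1(ii) now shows that the limit is at least $f(z)$. The choice $x=z$ gives the other inequality. □

**Remark 3.3.** Let $T^\lambda$, $0<\lambda\le1$, be non-empty sets which increase to $T$ as $\lambda\downarrow0$. All the preceding proofs remain valid if $T^\lambda$ replaces $T$ in the definitions of $g_\lambda$ and $T_{\lambda,\varepsilon}$. Indeed, Lemma 1.1(i) needs only one index in $T^1$, and Lemma 1.1(iii) is needed only for $t\in T^\lambda$ and $\mu\le\lambda$. For a countable family, each step can therefore compare finitely many functions, and their number may tend to infinity at any speed.

## 4. Subdifferential of the supremum via means of exact subgradients

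From now on $X=H$ is a real Hilbert space, and the functions $f_t$ are proper, lsc and convex. We combine our selection rule with the anchoring device of Halpern [12].

Given $z,u\in H$ and positive numbers $\varepsilon_k\to0$, define, for $k=1,2,\dots$,

$$
\begin{aligned}
v_k&:=z+u-\frac1k\sum_{i<k}u_i,& t_k&\in T_{1/k,\varepsilon_k}(v_k),\\
x_k&:=J_{1/k}^{t_k}v_k,& u_k&:=k(v_k-x_k).
\end{aligned} \tag{15}
$$

Then $u_k\in\partial f_{t_k}(x_k)$ and

$$
x_k=z+u-\frac1k\sum_{i\le k}u_i. \tag{16}
$$

For affine functions with bounded slopes, this is close to the conditional gradient method with equal weights [3].

**Proposition 4.1.** *For every choice of indices in (15), $x_k$ converges in norm to $J_1^f(z+u)$. Consequently,*

$$
u\in\partial f(z)\iff\lim_{k\to\infty}\frac1k\sum_{i\le k}u_i=u. \tag{17}
$$

*In this case $x_k\to z$, and the nonnegative numbers*

$$
\eta_k:=f(z)-f_{t_k}(x_k)-\langle u_k,z-x_k\rangle \tag{18}
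$$

*satisfy $t_k\in T_{\eta_k}(z)$, $u_k\in\partial_{\eta_k}f_{t_k}(z)$ and $\frac1k\sum_{i\le k}\eta_i\to0$.*

*Proof.* Put $\bar x:=J_1^f(z+u)$ and $\bar u:=z+u-\bar x\in\partial f(\bar x)$. Define $\eta_k\ge0$ by (18) with $\bar x$ in place of $z$, and set $r_0:=0$ and $r_k:=\|x_k-\bar x\|$.

*Step 1.* Since $v_k=x_k+u_k/k$ and $e_{1/k}f_{t_k}(v_k)=f_{t_k}(x_k)+\|u_k\|^2/(2k)$, expansion of the square gives

$$
kr_k^2+2\eta_k=k\|v_k-\bar x\|^2+2\big(f(\bar x)-e_{1/k}f_{t_k}(v_k)\big).
$$

By (15) and (16), $\|v_k-\bar x-\bar u/k\|=(1-1/k)r_{k-1}$. Hence

$$
k\|v_k-\bar x\|^2\le(k-1)r_{k-1}^2+2\langle\bar u,v_k-\bar x\rangle.
$$

Put $\Delta_k:=f(\bar x)+\langle\bar u,v_k-\bar x\rangle-g_{1/k}(v_k)$. Combining these relations and summing, we obtain

$$
r_k^2+\frac2k\sum_{i\le k}\eta_i\le\frac2k\sum_{i\le k}(\Delta_i+\varepsilon_i). \tag{19}
$$

*Step 2.* By Lemma 1.1(i), $\Delta_i+\varepsilon_i\le C(1+r_{i-1})$ for some constant $C>0$. Choose $R>0$ with $2C(1+R)\le R^2$. Induction in (19) shows that $r_k\le R$ for all $k$, and so $(v_k)$ is bounded.

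Suppose that a subsequence of $(v_k)$ converges weakly to $v$. Each $g_\mu$ is convex and continuous, hence weakly lsc. Along that subsequence,

$$
\liminf g_{1/k}(v_k)\ge\sup_\mu g_\mu(v)=f(v)\ge f(\bar x)+\langle\bar u,v-\bar x\rangle.
$$

It follows that $\limsup_k\Delta_k\le0$. Therefore both terms on the left of (19) tend to zero.

*Step 3.* We have $u\in\partial f(z)$ if and only if $\bar x=z$, so (17) follows from (16). In that case $\eta_k$ is the sum of the two nonnegative numbers

$$
f(z)-f_{t_k}(z)\qquad\text{and}\qquad f_{t_k}(z)-f_{t_k}(x_k)-\langle u_k,z-x_k\rangle.
$$

This gives the two inclusions in the statement. □

**Corollary 4.2.** *For $z\in\operatorname{dom}f$, the set $\partial f(z)$ consists exactly of the norm limits of the means $\frac1k\sum_{i\le k}u_i$, where $t_i\in T$, $u_i\in\partial f_{t_i}(x_i)$, $x_i\to z$, and the numbers (18) satisfy $\frac1k\sum_{i\le k}\eta_i\to0$.*

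*Proof.* One inclusion is Proposition 4.1. For the other, average the inequalities $f(x)\ge f(z)+\langle u_i,x-z\rangle-\eta_i$ and pass to the limit. □

**Remark 4.3.** Sequential descriptions of $\partial f(z)$ by convex combinations of nearby subgradients are known [16]. What Proposition 4.1 adds is a single rule which generates such a description, with equal weights, for every subgradient.

For each $\varepsilon>0$, the integers $i$ with $\eta_i>\varepsilon$ have density zero. All the other terms $u_i$ belong to the union appearing in (1). The exceptional terms can be large enough to affect the mean, and they take the place of the normal cone.

## 5. Order of convergence

We now allow $z$ to remain a boundary point of $\operatorname{dom}f$, but assume that this domain has interior points. No Lipschitz condition is imposed on the data.

**Proposition 5.1.** *Suppose that, for some $M,r>0$,*

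*(i) $f\le M$ on the closed ball with center $o$ and radius $r$;*

*(ii) $f_t\ge-M$ on $H$ for every $t\in T$.*

*Let $x_0\in H$ satisfy $L:=\operatorname{dist}(0,\partial f(x_0))<+\infty$, and let $y$ be the gradient curve starting at $x_0$. Then every $(\lambda,\varepsilon)$-sequence starting at $x_0$, with $\lambda,\varepsilon\le1$, satisfies*

$$
\|x_k-y(k\lambda)\|\le C\big(\lambda^{1/4}+\varepsilon^{1/2}\big)\qquad(k\lambda\le S).
$$

*The constant $C$ depends only on $M,r,L,S$ and $\|x_0-o\|$.*

*Proof.* By [4, Theorems 3.1 and 3.2], $y$ is $L$-Lipschitz, $f\circ y$ is nonincreasing, and $u(s):=-y'(s)\in\partial f(y(s))$ almost everywhere. Also $f(x_0)\le M+L\|x_0-o\|$, and (5) gives

$$
\|x_k-o\|^2\le\|x_0-o\|^2+2S(2M+1)\qquad(k\lambda\le S).
$$

Thus both trajectories stay, up to time $S$, within a distance $R$ of $o$ which depends only on the listed quantities.

*Step 1.* We claim that, for $\|x-o\|\le R$ and almost every $s\le S$,

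$$
\Delta:=f(y(s))+\langle u(s),x-y(s)\rangle-g_\lambda(x)\le C_1\sqrt\lambda. \tag{25}
$$

We may suppose that $\Delta>0$. Then $g_\lambda(x)\le N:=M+3LR$. Put $\rho:=\sqrt{2\lambda(N+M)}$. By (ii), for every $t\in T$,

$$
f_t(J^t_\lambda x)\le g_\lambda(x),\qquad\|J^t_\lambda x-x\|\le\rho.
$$

We use an interior-ball argument, as in [11]. With $\alpha:=\rho/(r+\rho)$,

$$
x':=(1-\alpha)x+\alpha o=(1-\alpha)J_\lambda^tx+\alpha\Big(o+\frac r\rho\big(x-J^t_\lambda x\big)\Big).
$$

The point $x'$ does not depend on $t$. Convexity and (i) therefore give

$$
f(x')\le(1-\alpha)g_\lambda(x)+\alpha M\le g_\lambda(x)+2\alpha M.
$$

Since $u(s)\in\partial f(y(s))$ and $\|x-x'\|\le\alpha R$, we obtain $\Delta\le\alpha(2M+LR)$. This proves (25).

*Step 2.* Write $y_k:=y(k\lambda)$, and let $(k+1)\lambda\le S$. By (5),

$$
\|x_{k+1}-y_{k+1}\|^2-\|x_k-y_{k+1}\|^2\le2\lambda\big(f(y_{k+1})-g_\lambda(x_k)+\varepsilon\big).
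$$

Moreover,

$$
\|x_k-y_{k+1}\|^2-\|x_k-y_k\|^2=2\int_{k\lambda}^{(k+1)\lambda}\langle u(s),x_k-y(s)\rangle\,ds.
$$

Add these relations, and use (25) together with $f(y_{k+1})\le f(y(s))$. The squared error increases by at most $2\lambda(C_1\sqrt\lambda+\varepsilon)$ at each step. Summation completes the proof. □

The exponent $1/4$ cannot be increased, even for two functions of two variables and exact selection.

**Example 5.2.** Let $\lambda=1/m$ with $m\ge16$, and put $\kappa:=\lambda^{1/4}$. On $\mathbb R^2$ consider

$$
f_1(a,b):=\max\{-b,-\kappa a,-1\},\qquad f_2(a,b):=\begin{cases}-1,&b\le0,\\+\infty,&b>0.\end{cases}
$$

The assumptions of Proposition 5.1 hold with $o=(0,-1)$, $r=1$ and $M=2$, for every $m$. The origin minimizes $f$, so the gradient curve starting there is constant.

Put $v:=\kappa(1+\kappa^2)^{-1}(1,\kappa)$. The vector $-v$ is a convex combination of $(0,-1)$ and $(-\kappa,0)$. Hence $-v\in\partial f_1(sv)$ for $0\le s\le1$, and $J_\lambda^1(k\lambda v)=(k+1)\lambda v$ for $k<m$. For these $k$,

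$$
e_\lambda f_1(k\lambda v)\ge-\kappa^2\ge-\frac14,\qquad e_\lambda f_2(k\lambda v)\le-1+\frac{\kappa^4}{2\lambda}=-\frac12.
$$

If $\varepsilon<1/4$, the first $m$ steps from the origin must therefore all select $f_1$. At time $1$ the error is $\|v\|\ge\lambda^{1/4}/2$.

Without the common lower bound there is no rate at all.

**Example 5.3.** On $\mathbb R$, let $f_0(x):=-x$ and $f_n(x):=A_n(x-1/n)$ for $n\ge1$, where $A_n\ge16$ increases to $+\infty$. Then $f(x)=-x$ for $x\le0$ and $f(x)=+\infty$ for $x>0$. Condition (i) holds, and the gradient curve starting at $0$ is constant.

Take $\lambda:=8/A_N$ and $0\le x\le1/(4N)$. We have $e_\lambda f_0(x)=-x-\lambda/2$ and $e_\lambda f_n(x)=f_n(x)-\lambda A_n^2/2$. The latter is at most $-3$ for $n\ge N$, and at most $-3/(4N)-\lambda/2$ for $n<N$. Thus exact selection chooses $f_0$, and moves to the right by $\lambda$, until the iterate exceeds $1/(4N)$. This happens before time $1$. Since $A_N$ may grow arbitrarily fast, the convergence in (12) can be arbitrarily slow.

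## 6. Comparison with the formula based on almost active indices

Formula (1) selects indices by the values $f_t(z)$, whereas (2) selects them by the envelopes. We close with two examples showing that this difference is essential. In the first, an index which is never almost active on $\operatorname{dom}f$ determines the subdifferential, and the normal cone does not detect it.

**Example 6.1.** On $L^2(0,1)$, let

$$
f_1(x):=\frac12\int_0^1|x'|^2\ \ \text{for }x\in H^1(0,1),\qquad f_2(x):=f_1(x)-1\ \ \text{for }x\in H_0^1(0,1),
$$

both extended by $+\infty$. Their supremum is the Dirichlet energy on $H_0^1(0,1)$. At every $z\in\operatorname{dom}f$ we have $T_\varepsilon(z)=\{1\}$ for $\varepsilon<1$. Also $\mathrm N_{\operatorname{dom}f}(z)=\{0\}$, because the domain is dense. The right-hand side of (1) is therefore $\partial f_1(z)$.

For $z(\xi)=\sin\pi\xi$ this set is empty, since $z$ violates the Neumann boundary conditions. However, $\partial f(z)=\{\pi^2z\}$. So (1) does not extend verbatim to Hilbert spaces; the formula in [14] uses normal cones to finite-dimensional sections of the domain instead.

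Propositions 3.1 and 4.1 apply without change. The scheme (2) switches between implicit Euler steps for the Neumann and Dirichlet problems, and converges to the Dirichlet heat flow. The means in (17), with $u=\pi^2z$, converge to $\pi^2z$.

The second example shows that an exactly active index may be the wrong one to use.

**Example 6.2.** Let $f_t(x):=tx$ on $\mathbb R$, for $t\ge0$. Then $f$ is the indicator function of $]-\infty,0]$. Every index is active at $0$, and the gradient curve starting at $0$ is constant. Nevertheless, the active index $t=1/\lambda$ sends $0$ to $-1$ in a single proximal step.

Here $e_\lambda f_t(0)=-\lambda t^2/2$. The condition $t\in T_{\lambda,\varepsilon}(0)$ excludes that index when $\lambda\varepsilon<1/2$, and restricts the step to a length of at most $\sqrt{2\lambda\varepsilon}$.

## References

[1] L. Ambrosio, N. Gigli, G. Savaré: Gradient Flows in Metric Spaces and in the Space of Probability Measures, 2nd ed., Birkhäuser, Basel (2008).

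[2] M. Bačák: A new proof of the Lie–Trotter–Kato formula in Hadamard spaces, Commun. Contemp. Math. 16 (2014) 1350044.

[3] F. Bach, S. Lacoste-Julien, G. Obozinski: On the equivalence between herding and conditional gradient algorithms, Proc. 29th International Conference on Machine Learning (2012).

[4] H. Brézis: Opérateurs Maximaux Monotones et Semi-Groupes de Contractions dans les Espaces de Hilbert, North-Holland, Amsterdam (1973).

[5] M. R. Bridson, A. Haefliger: Metric Spaces of Non-Positive Curvature, Springer, Berlin (1999).

[6] A. Brøndsted: On the subdifferential of the supremum of two convex functions, Math. Scand. 31 (1972) 225–230.

[7] S. Caro, A. Hantoute: Explicit data-dependent characterizations of the subdifferential of convex pointwise suprema and optimality conditions, arXiv:2602.12821 (2026).

[8] Ph. Clément, J. Maas: A Trotter product formula for gradient flows in metric spaces, J. Evol. Equ. 11 (2011) 405–427.

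[9] R. Correa, A. Hantoute, M. A. López: Fundamentals of Convex Analysis and Optimization: A Supremum Function Approach, Springer, Cham (2023).

[10] I. Ekeland: On the variational principle, J. Math. Anal. Appl. 47 (1974) 324–353.

[11] L. G. Gubin, B. T. Polyak, E. V. Raik: The method of projections for finding the common point of convex sets, USSR Comput. Math. Math. Phys. 7(6) (1967) 1–24.

[12] B. Halpern: Fixed points of nonexpanding maps, Bull. Amer. Math. Soc. 73 (1967) 957–961.

[13] A. Hantoute, M. A. López: Characterizations of the subdifferential of the supremum of convex functions, J. Convex Anal. 15 (2008) 831–858.

[14] A. Hantoute, M. A. López, C. Zălinescu: Subdifferential calculus rules in convex analysis: a unifying approach via pointwise supremum functions, SIAM J. Optim. 19 (2008) 863–882.

[15] T. Kato, K. Masuda: Trotter's product formula for nonlinear semigroups generated by the subdifferentials of convex functionals, J. Math. Soc. Japan 30 (1978) 169–178.

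[16] O. Lopez, L. Thibault: Sequential formula for subdifferential of upper envelope of convex functions, J. Nonlinear Convex Anal. 14 (2013) 377–388.

[17] M. Muratori, G. Savaré: Gradient flows and Evolution Variational Inequalities in metric spaces. I: Structural properties, J. Funct. Anal. 278 (2020) 108347.

[18] Gradient flows and Evolution Variational Inequalities in metric spaces. II: Variational convergence, arXiv:2612.15092 (2026).

[19] S. Ohta, M. Pálfia: Gradient flows and a Trotter–Kato formula of semi-convex functions on CAT(1)-spaces, Amer. J. Math. 139 (2017) 937–965.

[20] P. Pérez-Aros: Formulae for the conjugate and the subdifferential of the supremum function, J. Optim. Theory Appl. 180 (2019) 397–427.

[21] I. Stojković: Approximation for convex functionals on non-positively curved spaces and the Trotter–Kato product formula, Adv. Calc. Var. 5 (2012) 77–126.

[22] M. Valadier: Sous-différentiels d'une borne supérieure et d'une somme continue de fonctions convexes, C. R. Acad. Sci. Paris Sér. A 268 (1969) 39–42.

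[23] M. Volle: Sous-différentiel d'une enveloppe supérieure de fonctions convexes, C. R. Acad. Sci. Paris Sér. I 317 (1993) 845–849.
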